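# Causal Inference in Nonlinear Factor Models with Proxies Too Weak for Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching and principal component methods adjust for latent confounders by recovering them from many noisy proxies. This paper determines what can be learned when recovery is impossible. We study $n$ units with a bounded outcome and $p\asymp n$ randomly drawn, conditionally independent proxies whose total signal per unit, of order $\lambda_n$, stays bounded. The latent space and the bounded factor structure are arbitrary.

Color refinement, started from the treatment and the outcome, defines a function of the confounders. For every fixed $\lambda_n=\lambda>0$, a polynomial-time estimator based on tree counts converges to the effect adjusted for this function. Under latent unconfoundedness and overlap, this is the true effect on the treated whenever the propensity score or the outcome regression is monotone in an index spanned by the proxies.

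Conversely, for Gaussian, binary or sparse proxies with $\limsup\lambda_n<1$, two models can be distinguished if and only if they differ on some tree and $n\lambda_n^k\to\infty$, where $k$ is the fewest edges in such a tree. In that regime, no estimator is consistent on a larger class of models than ours. We also find the minimax rate, which is logarithmic, when both regression functions are smooth in finitely many tree features. Root-$n$ inference is possible when the outcome regression or the treatment odds is a finite combination of those features.

## 1 Introduction

Observational studies often record hundreds of variables that reflect the traits behind selection into treatment but measure none of them well. Daily returns say a little about a firm's management, test items about a student's skills, and ratings about a customer's tastes. Feng (2020) shows how to use such proxies when they follow an unknown nonlinear factor model. Matching and local principal component analysis (PCA) find units with similar confounders, whose outcomes are then compared. The method needs the proxies, taken together, to locate each unit with vanishing error.

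This paper asks what remains when they cannot. We let the signal in each proxy be of order $n^{-1/2}$ or smaller. With Gaussian errors, no unit can then be located even if the factor structure is known, and no proxy's response function can be estimated even if the confounders are known. PCA may find only noise. Confounding, however, remains of order one.

Nevertheless, the treatment and the outcome reveal a little about the proxies, which then reveal a little more about the units, and so on. In the population, this iteration is the color refinement procedure of graph isomorphism testing. It assigns each unit a *color* $\chi$, a function of its confounders. Individual colors cannot be estimated, but their joint distribution with the treatment and the outcome can. We obtain four results.

1. **Estimation.** The effect adjusted for $\chi$ is consistently estimable at every fixed positive signal strength. No dimension, rank or smoothness condition is needed (Theorem 4.1).

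2. **Validity.** Adjusting for $\chi$ removes the confounding bias if the propensity score or the outcome regression is a monotone function of an index spanned by the proxies (Theorem 4.2). For Gaussian-kernel proxies with continuously distributed centers, every outcome and selection model has this property.

3. **Necessity.** For three benchmark error designs and signal strength bounded away from one from above, we decide for every pair of models whether the data can distinguish them (Theorem 4.3). When color adjustment fails, the data cannot exclude a second model in which it is correct (Corollary 4.3.1).

4. **Rates.** Our estimator attains the logarithmic minimax rate when both regression functions are Hölder smooth in finitely many features (Theorem 4.4). A variant gives root-$n$ confidence intervals when the outcome regression or the treatment odds is a finite combination of features (Theorem 4.5).

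Section 2 sets up the model and Section 3 describes the estimator. Section 4 states the main results, Section 5 treats counterfactual distributions, and Section 6 concludes. All proofs are in the Supplemental Appendix (SA).

### 1.1 Related Literature

Feng (2020), Bonhomme, Lamadon and Manresa (2022), and Deaner, Hsiang and Zeleneev (2026) rely on information about each unit that grows without bound. So do the higher-order corrections of Bonhomme, Jochmans and Weidner (2026), which also use a specified likelihood. Proximal methods (Miao, Geng and Tchetgen Tchetgen, 2018; Deaner, 2021) allow bounded information, but they estimate a bridge function or the proxies' coefficients. Here those objects have as many unknowns as there are units.

Our scaling is the weak-factor regime of Onatski (2012). Onatski, Moreira and Hallin (2013) show that a sufficiently weak linear factor cannot be detected consistently. The closest positive result is Kong and Valiant (2018), who estimate explained variance in linear regression from path-shaped statistics when the coefficients cannot be learned. Verzelen and Gassiat (2018) give a related impossibility result. We use trees in place of paths, which allows nonlinear adjustment. Tree polynomials also underlie message passing (Montanari and Wein, 2025).

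The equivalence of tree counts and color refinement is due to Dvořák (2010) for graphs and to Grebík and Rocha (2022) for graphons. Hladký, Hng and Limbach (2024) connect it to the local limits of sparse random graphs. Lemma SA-1 and the reduced model below are marked bipartite versions of these constructions. Our lower bound adapts the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020) from reconstruction to testing between two arbitrary latent models. To our knowledge, the causal role of the coloring and the exact testing criterion are new.

## 2 Basic Framework

We observe $(y_i,t_i,x_{i1},\dots,x_{ip})$ for $i\le n$. The treatment $t_i$ is binary and the outcome is $y_i=y_i(t_i)\in[0,1]$. The confounder $\alpha_i$ takes values in any standard Borel space. Write
$$e(\alpha)=\mathbb P(t=1\mid\alpha),\qquad \mu(\alpha)=\mathbb E[y(0)\mid\alpha],\qquad \varrho=\mathbb P(t=1).$$
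The average effect on the treated is $\mathbb E[y\mid t=1]-\theta$, so our target is
$$\theta=\mathbb E[y(0)\mid t=1].$$

### 2.1 Structure of Weak Proxies

Proxy $l$ has an unobserved type $\varpi_l$, also in a standard Borel space, and
$$x_{il}=\epsilon_n\,\eta(\alpha_i,\varpi_l)+u_{il},\qquad \epsilon_n^2=\frac{\lambda_n}{\sqrt{np}},\qquad |\eta|\le1. \tag{2.1}$$
The measurable function $\eta$ and the signal strength $\lambda_n$ are unknown. A *model* $P$ consists of $\eta$, the law of $\varpi$, and the law of $(\alpha,t,y(0),y(1))$.

Feng's graphon specification has $\epsilon_n=1$, whereas we keep $\lambda_n$ bounded. With standard normal errors, the Kullback–Leibler divergence between the proxy vectors at any two confounder values is then at most $2\lambda_n\sqrt{p/n}$. If $\lambda_n<1$, the signal matrix has operator norm below $(np)^{1/4}$, the level at which a factor becomes visible to PCA (Benaych-Georges and Nadakuditi, 2012).

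### 2.2 Colors and Trees

Define
$$Th(a)=\mathbb E[\eta(a,\varpi)h(\varpi)],\qquad T^*g(w)=\mathbb E[\eta(\alpha,w)\,g(\alpha,t,y)].$$
For example, $T^*t$ measures how a proxy moves with treatment, and $TT^*t$ is a unit's average response under those weights. Color refinement repeats these operations, taking products between rounds. Trees keep track of the results.

A *marked tree* $\tau$ is a finite tree with unit vertices and proxy vertices, in which every edge joins a unit to a proxy. Each unit vertex $v$ carries a mark $g_v(t,y)=t^ay^b$, with $a\in\{0,1\}$ and $b\in\{0,1,\dots\}$. Assign an independent unit or proxy type to each vertex. The *tree density* is
$$d(\tau)=\mathbb E\Big[\prod_{v}g_v(t_v,y_v)\prod_{(v,w)\in\tau}\eta(\alpha_v,\varpi_w)\Big]. \tag{2.2}$$

Choose as root a unit vertex with mark $1$ and hold its confounder fixed. Then (2.2) becomes a function $f_\tau(\alpha)$, which we call a *unit feature*. A proxy root similarly gives a *proxy feature* $h_\tau(\varpi)$.

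Features are bounded by one. Gluing two trees at their roots multiplies their features. Attaching a new root sends $h$ to $Th$, or $f$ to $T^*(t^ay^bf)$. These operations generate all features from the constant $1$.

The *colors* of a unit and a proxy are the countable vectors
$$\chi=(f_\tau(\alpha))_\tau,\qquad \xi=(h_\tau(\varpi))_\tau .$$
Thus the tree densities are exactly the moments of $(t,y,\chi)$. Set
$$\bar\mu=\mathbb E[y\mid t=0,\chi],\qquad \bar\omega=\frac{\mathbb P(t=1\mid\chi)}{\mathbb P(t=0\mid\chi)},\qquad \theta^\chi=\mathbb E[\bar\mu\mid t=1].$$

The *reduced model* $\bar P$ has confounder $\chi$, proxy type $\xi$, and response function $\bar\eta(\chi,\xi)=\mathbb E[\eta(\alpha,\varpi)\mid\chi,\xi]$. It keeps the law of $(t,y,\chi)$ and makes the potential outcomes independent of $t$ given $\chi$. Hence $\theta(\bar P)=\theta^\chi(P)$.

### 2.3 Notation

The number of edges of $\tau$ is $|\tau|$. Its *size* is the larger of its number of vertices and its largest exponent $b$. Constants $c,C$ may change between lines. The condition $\lambda_n=n^{-o(1)}$ means $\log\lambda_n/\log n\to0$, and includes every positive constant.

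## 3 Outline of Estimation Procedure

We regress the control outcomes on the unit features and average the fit over the treated. Although the features are unobserved, every moment in this regression can be estimated, up to a scale factor that can be absorbed in the features.

### 3.1 Step 1: Tree Counts

Given an integer $k$, split the units into $2k$ equal groups and the proxies into $2k$ equal groups, discarding remainders. For a tree with at most $2k$ vertices, give each vertex its own group. Put $z_{il}=(np)^{1/4}x_{il}$ and
$$\hat d(\tau)=\text{average of }\ \prod_v g_v(t_{i_v},y_{i_v})\prod_{(v,w)\in\tau}z_{i_vl_w},$$
where each index ranges over the group of its vertex. Here a mark may be any function of $(t,y)$ bounded by one. Summing from the leaves to the root computes $\hat d(\tau)$ in $O(np)$ operations.

### 3.2 Step 2: Regression on Unobserved Features

List the unit features of size at most $k$ as $f_1=1,f_2,\dots,f_J$, with trees $\tau_j$. Let $\boldsymbol f=(\lambda_n^{|\tau_j|/2}f_j)_{j\le J}$ and
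$$\Gamma=\mathbb E[(1-t)\boldsymbol f\boldsymbol f'],\qquad A=\mathbb E[t\boldsymbol f],\qquad B=\mathbb E[(1-t)y\boldsymbol f].$$
Estimate $\Gamma_{jj'}=\Gamma_{j'j}$ by the count of $\tau_j$ and $\tau_{j'}$ glued at a root marked $1-t$. Estimate $A_j$ and $B_j$ by the counts of $\tau_j$ with root marks $t$ and $(1-t)y$. Let $\hat\varrho=\hat A_1$. None of these counts uses $\lambda_n$.

### 3.3 Step 3: Counterfactual Analysis

Take $k=\lceil\log n/(40\log\log n)\rceil$ and $\rho_n=n^{-1/8}$. Our estimator is
$$\hat\theta=\hat A'(\hat\Gamma+\rho_nI)^{-1}\hat B/\hat\varrho,$$
truncated to $[0,1]$ and set to zero if undefined. Since $J\le n^{1/40}$ for large $n$, it runs in polynomial time. The numerical constants are not optimized.

For confidence intervals we hold $k$ fixed instead. Go through the features in order, and keep one if the block of $\hat\Gamma$ formed by it and those already kept has smallest eigenvalue above $n^{-1/4}$. Using the kept features, set
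$$\tilde\theta=\hat A'\hat\Gamma^{-1}\hat B/\hat\varrho .$$

## 4 Main Results

### 4.1 Assumptions

**Assumption 1 (Unconfoundedness and Overlap).** The vectors $(\alpha_i,t_i,y_i(0),y_i(1))$ are i.i.d., both potential outcomes lie in $[0,1]$, and $(y(0),y(1))\perp t\mid\alpha$. Also $c_0\le e\le1-c_0$ for some $c_0\in(0,1/4]$.

**Assumption 2 (Weak Proxies).** Equation (2.1) holds with $p\asymp n$ and $0<\lambda_n\le C$. The $\varpi_l$ are i.i.d. and independent of the units. Given all units and types, the $u_{il}$ are independent, with mean zero and variance at most $C$. The conditional law of $u_{il}$ depends only on $n$, $\varpi_l$ and the variables of unit $i$.

Unknown heteroskedasticity and uninformative proxies are allowed. Stronger proxies also fit the assumption after division by $\sqrt{\lambda_n}$, if the order of $\lambda_n$ is known.

Let $\mathcal S$ be the closure in $L^2(\alpha)$ of the functions $c+Th$, with $c\in\mathbb R$ and $h\in L^2(\varpi)$. These are the indices spanned by the proxies.

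**Assumption 3 (Monotone Index).** At least one of $e$ and $\mu$ equals $G(\ell)$ for some monotone $G$ and some $\ell\in\mathcal S$.

This is a global counterpart of the local spanning condition in Feng's Assumption 5. The link $G$ is unknown, and only one of the two functions is restricted.

**Example 4.1 (Nonlinear models).** If $T^*$ is injective on $L^2(\alpha)$, then $\mathcal S=L^2(\alpha)$. Assumption 3 then holds for all measurable $e$ and $\mu$. This covers the Gaussian kernel $\exp(-\|a-w\|^2/\gamma)$ and the logistic item $1/(1+\exp(-w_0-w'a))$, for bounded $\alpha\in\mathbb R^r$ and $\varpi$ with a Lebesgue density. Indeed, $T^*g$ is real analytic, so it vanishes everywhere if it vanishes almost surely. Then $g=0$, by Fourier inversion in the first case and by Cybenko (1989, Lemma 1) in the second.

**Example 4.2 (Finite rank).** Let $\eta(a,w)=\phi(a)'\psi(w)$, with bounded factors and $\mathbb E[\psi\psi']$ nonsingular. Then $\mathcal S$ consists of the affine functions of $\phi$. Assumption 3 covers logit or probit selection on the factors, with an arbitrary outcome model.

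The last assumption is used only for lower bounds. Let $s_{il}\in\{-1,1\}$ be conditionally independent signs with means $\eta(\alpha_i,\varpi_l)$.

**Assumption 4 (Benchmark Designs).** All models under comparison share one of the following designs.

- (a) *Gaussian:* the $u_{il}$ are standard normal.
- (b) *Binary:* $x_{il}\in\{-1,1\}$.
- (c) *Sparse:* independently across entries, $x_{il}=s_{il}/\epsilon_n$ with probability $\epsilon_n^2$, and $x_{il}=0$ otherwise.

Design (c) describes a ratings matrix with a bounded expected number of ratings per customer.

### 4.2 Theoretical Results

For a function $g$ of $\chi$, define the penalized approximation error
$$\mathfrak r_n(g)^2=\min_{b\in\mathbb R^J}\big\{\mathbb E[(1-t)(g-b'\boldsymbol f)^2]+\rho_n\|b\|^2\big\}.$$

**Theorem 4.1 (Estimation).** *Under Assumptions 1 and 2,*
$$\mathbb E|\hat\theta-\theta^\chi|\le C\big\{\mathfrak r_n(\bar\mu)\,\mathfrak r_n(\bar\omega)+n^{-1/8}\big\},$$
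*where $C$ depends only on the constants in those assumptions. If $\lambda_n=n^{-o(1)}$, the right side tends to zero for every model.*

The product form reflects the double robustness of linear imputation (Kline, 2011).

**Theorem 4.2 (Validity of Color Adjustment).** *Under Assumptions 1 and 3, whichever of $e$ and $\mu$ has the monotone index form is a function of $\chi$. Consequently $\theta^\chi=\theta$.*

No relevance condition is needed. Refinement stops only when the color balances the proxies across treatment and outcome values, much like a balancing score (Rosenbaum and Rubin, 1983). An index that moves the treatment or the outcome monotonically cannot be balanced while it still confounds.

For two models, let $k(P,Q)$ be the smallest $|\tau|$ with $d_P(\tau)\ne d_Q(\tau)$. It is infinite exactly when $(t,y,\chi)$ has the same law under both. Call $P$ and $Q$ *distinguishable* if some sequence of tests has both error probabilities tending to zero.

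**Theorem 4.3 (What the Data Can Distinguish).** *Let $P$ and $Q$ satisfy Assumptions 1, 2 and 4, with $\limsup\lambda_n<1$. They are distinguishable if and only if*
$$k(P,Q)<\infty\quad\text{and}\quad n\lambda_n^{k(P,Q)}\to\infty .$$

Thus a constant $\lambda\in(0,1)$ reveals the law of $(t,y,\chi)$ and nothing else. If $\lambda_n=n^{-\beta}$, it reveals only the densities of trees with fewer than $1/\beta$ edges.

The constant $1$ cannot be raised. Let $\alpha$ and $\varpi$ be fair signs independent of $(t,y)$, and compare $\eta=aw$ with $\eta=0$. All their tree densities agree. Yet with Gaussian errors and $\lambda>1$, the largest singular value distinguishes them (Benaych-Georges and Nadakuditi, 2012).

**Corollary 4.3.1 (Necessity).** *Let Assumptions 1, 2 and 4 hold.*

*(a) Suppose $\limsup\lambda_n<1$, or the errors are Gaussian and $\limsup\lambda_n\|\eta-\bar\eta\|_\infty^2<1$. If $\theta(P)\neq\theta^\chi(P)$, no estimator is consistent under both $P$ and $\bar P$.*

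*(b) Suppose $\limsup\lambda_n<1$ and $\lambda_n=n^{-o(1)}$. Let a class of models contain $\bar P$ whenever it contains $P$. Some estimator is consistent at every model in the class if and only if $\theta=\theta^\chi$ throughout the class. In that case $\hat\theta$ is such an estimator.*

Every reduced model satisfies $\theta=\theta^\chi$. So, under the conditions of (b), an estimator that succeeds where $\hat\theta$ fails must fail somewhere that $\hat\theta$ succeeds.

**Example 4.3 (Injectivity is not enough).** Let $\eta=aw$, with $\alpha$ and $\varpi$ uniform on $[-1,1]$. Suppose the law of $(t,y)$ given $\alpha$ depends only on $|\alpha|$. Then all features are constant, and $\theta^\chi=\mathbb E[y\mid t=0]$. This differs from $\theta$ if $e$ and $\mu$ strictly increase in $|\alpha|$. The proxies determine $\alpha$ when they are strong, but for $\lambda<1$ the data cannot exclude random assignment.

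**Example 4.4 (Several rounds).** Let $\eta=(a_1w_1+a_2w_2)/2$, with all four coordinates independent and uniform on $[-1,1]$. Let $e=1/2+(\alpha_1+\alpha_1\alpha_2)/8$. Treatment is uncorrelated with $\alpha_2$, and the first round gives $TT^*t\propto\alpha_1$. The second round gives $TT^*(t\alpha_1)$, which loads on $\alpha_2$. Hence $\chi$ determines $\alpha$, and $\theta^\chi=\theta$ for every outcome model.

We now turn to rates. Fix $k_0\ge2$, $L\ge1$ and $s_\mu,s_e>0$. Let $\Phi$ be the vector of unit features of size at most $k_0$. Let $\mathcal M$ contain the models satisfying Assumption 1 with $\mu=\tilde\mu(\Phi)$ and $e=\tilde e(\Phi)$. Here $\tilde\mu$ and $\tilde e$ are defined on $[-1,1]^{\dim\Phi}$, their Hölder norms of orders $s_\mu$ and $s_e$ are at most $L$, and $c_0\le\tilde e\le1-c_0$.

**Theorem 4.4 (Minimax Rate).** *Under Assumption 2 with standard normal errors,*
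$$\inf_{\check\theta}\sup_{P\in\mathcal M}\mathbb E|\check\theta-\theta|\asymp(1+m_n)^{-(s_\mu+s_e)},\qquad m_n=\frac{\log n}{\log(\lambda_n^{-1}\log n)} .$$
*The estimator $\hat\theta$ attains this rate. The lower bound holds even when $\eta$ and the $\varpi_l$ are known.*

The minimax risk vanishes exactly when $\lambda_n=n^{-o(1)}$. Not knowing the factor structure, the smoothness or the signal strength costs nothing in rate.

**Theorem 4.5 (Causal Inference).** *Let Assumptions 1 and 2 hold with $\lambda_n\to\lambda>0$. Suppose the conditional moments satisfy $\mathbb E|u_{il}|^q\le C_qn^{q/2-1}$ for every integer $q\ge2$. Suppose also that $\bar\mu$ or $\bar\omega$ is a linear combination of the features of size at most $k$, with $k$ fixed.*

*(a) We have $\sqrt n(\tilde\theta-\theta^\chi)=Z_n+o_{\mathbb P}(1)$, where $Z_n$ has mean zero and bounded variance $\sigma_n^2$. If $\liminf\sigma_n>0$, then $Z_n/\sigma_n\rightsquigarrow\mathsf N(0,1)$.*

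*(b) Fix $M\geq2$. Split the units and the proxies into $M$ equal parts each, and compute $\tilde\theta$ on the $M$ diagonal subarrays. If $\liminf\sigma_n>0$ on a subarray, the Student-$t$ interval from these estimates has asymptotically exact coverage for $\theta^\chi$ and length $O_{\mathbb P}(n^{-1/2})$.*

All three benchmark designs satisfy the moment condition. Part (b) uses the grouping idea of Ibragimov and Müller (2010).

**Remark 4.1 (A primitive case).** In Example 4.2, let $\mu=G(\ell)$ for a strictly monotone polynomial $G$, with arbitrary selection. By Theorem 4.2, $\ell=c+Th$ is a function of $\chi$. Lemma SA-1 then gives $\ell=c+T\,\mathbb E[h\mid\xi]$. Since $T$ has finite rank, $\ell$ is a finite combination of features, and so is $\mu$. Thus the spanning condition of Theorem 4.5 holds for all large $k$, with $\theta^\chi=\theta$, however small $\lambda$ is.

## 5 Extension: Counterfactual Distributions

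Let $\theta(v)=\mathbb P(y(0)\le v\mid t=1)$. Define $\hat\theta(v)$ by using the root mark $(1-t)1\{y\le v\}$ in $\hat B$.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, and let $e$ satisfy Assumption 3. Then*
$$\sup_v\mathbb E|\hat\theta(v)-\theta(v)|\le C\{\mathfrak r_n(\bar\omega)+n^{-1/8}\}.$$
*The right side tends to zero if $\lambda_n=n^{-o(1)}$.*

In Example 4.1, the entire counterfactual distribution is therefore estimable under any selection rule satisfying Assumption 1.

## 6 Conclusion

Latent confounders need not be recovered in order to be adjusted for. With weak proxies, the data reveal the joint law of treatment, outcome and color. In the benchmark designs with $\lambda<1$ they reveal nothing more, and color adjustment cannot be improved on.

Two questions remain. For $\lambda\ge1$ our estimator is still consistent, but spectral methods can add information and our converse is only partial. The intervals of Theorem 4.5 are pointwise valid, and we do not know the efficiency bound.

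---

# Supplemental Appendix

## SA-1 Technical Lemmas

**Lemma SA-1 (Balance).** *For a unit and an independent proxy type, almost surely,*
$$\mathbb E[\eta(\alpha,\varpi)\mid\alpha,\xi]=\mathbb E[\eta(\alpha,\varpi)\mid t,y,\chi,\varpi]=\bar\eta(\chi,\xi).$$

*Proof.* By Stone–Weierstrass, polynomials are dense in $L^2$ of any law on $[-1,1]^{\mathbb N}$. Features are closed under products. Hence the proxy features span a dense subspace of $L^2(\xi)$, and the functions $t^ay^bf$ span a dense subspace of $L^2(t,y,\chi)$. The operators $T$ and $T^*$ are contractions and send these functions to features. Therefore
$$T\,L^2(\xi)\subset L^2(\chi),\qquad T^*L^2(t,y,\chi)\subset L^2(\xi).$$

Let $\bar T$ be the operator with kernel $\bar\eta$. For $h\in L^2(\xi)$, the first inclusion gives $Th=\mathbb E[Th\mid\chi]=\bar Th$. This proves the identity for conditioning on $(\alpha,\xi)$.

Now take bounded $g(t,y,\chi)$ and $h(\varpi)$, and put $\bar h=\mathbb E[h\mid\xi]$. The second inclusion gives
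$$\mathbb E[g\eta h]=\mathbb E[hT^*g]=\mathbb E[\bar hT^*g]=\mathbb E[gT\bar h]=\mathbb E[g\bar T\bar h]=\mathbb E[g\bar\eta h].$$
This proves the other identity. ∎

**Lemma SA-2 (Tree Counts).** *Under Assumptions 1 and 2, for a tree with at most $2k$ vertices,*
$$\mathbb E\,\hat d(\tau)=\lambda_n^{|\tau|/2}d(\tau),\qquad \mathbb V[\hat d(\tau)]\le(Ck)^{2k}/n .$$
*If $k$ is fixed and the moment condition of Theorem 4.5 holds, the joint cumulant of any $r\ge2$ counts is $O(n^{1-r})$.*

*Proof.* Given all units and types, the $z_{il}$ are independent. Their means are $\sqrt{\lambda_n}\,\eta(\alpha_i,\varpi_l)$ and their second moments are at most $Cn$. Each summand uses distinct indices, which gives the mean.

Two independent random index assignments agree on exactly the vertex set $S$ with probability at most $(Ck/n)^{|S|}$. If $S$ is empty, their summands are independent. Otherwise their shared edges form a forest on $S$, so there are at most $|S|-1$ of them. The covariance is then at most $C^kn^{|S|-1}$ in absolute value. Summing over $S$ gives
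$$\mathbb V[\hat d(\tau)]\le C^kn^{-1}(1+Ck)^{2k}.$$

For the cumulant, expand it over $r$-tuples of summands. A term vanishes unless the union of the $r$ embedded trees is connected. Let this union have $V$ vertices and $E\ge V-1$ edges. Let the $r$ trees have $E_0$ edges in total, and hence $E_0+r$ vertices.

An edge used $q\geq1$ times contributes a conditional moment of order at most $n^{q-1}$. So each product of moments in the cumulant is $O(n^{E_0-E})$. There are $O(n^V)$ tuples with a given overlap pattern, and the normalization is of order $n^{-E_0-r}$. Each of the finitely many patterns therefore contributes $O(n^{V-E-r})=O(n^{1-r})$. ∎

Write $\mathrm{Aff}(P,Q)=\int\sqrt{dP\,dQ}$ for the Hellinger affinity.

**Lemma SA-3 (Comparison with Erasures).** *Let $P$ and $Q$ be two laws of $(W,s_1,\dots,s_N)$, with $s_j\in\{-1,1\}$. Given these variables, draw the $x_j$ independently from $(1+s_j\kappa)\,d\nu$. Here $\nu$ is a probability measure, $|\kappa|\le1$, and $\kappa$ is symmetrically distributed under $\nu$. Let $\mathcal G$ contain each $j$ independently with probability $\delta=\int\kappa^2d\nu$. Then*
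$$\mathrm{Aff}(P_{W,x},Q_{W,x})\ge\mathbb E_{\mathcal G}\,\mathrm{Aff}(P_{W,s_{\mathcal G}},Q_{W,s_{\mathcal G}}).$$

*Proof.* Replace the $x_j$, one at a time, by observations that equal $s_j$ with probability $\delta$ and $0$ otherwise. After all replacements, the affinity is the right side. It suffices to show that no replacement increases it.

Let $R$ collect all other current observations, including $W$. The affinity is the integral, against $\sqrt{dP_R\,dQ_R}$, of the affinity between the conditional laws of $x_j$. Those laws are $(1+a\kappa)d\nu$ and $(1+b\kappa)d\nu$, where $a=\mathbb E_P[s_j\mid R]$ and $b=\mathbb E_Q[s_j\mid R]$.

If $a=b$, the replacement changes nothing. Otherwise the conditional affinity is
$$1-\tfrac12(a-b)^2\int\kappa^2H(\kappa)\,d\nu,\qquad H(z)=\big(\sqrt{1+az}+\sqrt{1+bz}\big)^{-2}.$$
The function $H$ is a negative power of a positive concave function, so it is convex on $[-1,1]$. Hence $H(z)+H(-z)\le H(1)+H(-1)$. By symmetry, the integral is at most $\delta\{H(1)+H(-1)\}/2$. This is exactly its value for the replacement, where $\kappa=\pm1$ with probability $\delta/2$ each and $\kappa=0$ otherwise. ∎

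## SA-2 Proofs of the Main Results

### Proof of Theorem 4.1

*Bias.* Give functions of $\chi$ the inner product $\langle g,g'\rangle=\mathbb E[(1-t)gg']$, and define $Fb=b'\boldsymbol f$. Then
$$\Gamma=F^*F,\qquad A=F^*\bar\omega,\qquad B=F^*\bar\mu,\qquad \varrho\theta^\chi=\langle\bar\omega,\bar\mu\rangle .$$
Let $R=I-F(\Gamma+\rho_nI)^{-1}F^*$. Solving the ridge problem shows that $\langle g,Rg\rangle=\mathfrak r_n(g)^2\ge0$. By Cauchy–Schwarz for this form,
$$|\varrho\theta^\chi-A'(\Gamma+\rho_nI)^{-1}B|=|\langle\bar\omega,R\bar\mu\rangle|\le\mathfrak r_n(\bar\omega)\,\mathfrak r_n(\bar\mu).$$

*Sampling error.* There are at most $4^k$ rooted tree shapes with at most $k$ vertices, so $J\le4^k(2k+2)^k$. For any fixed $C$, our choice of $k$ gives $(Ck)^k\le n^{1/40}$ for large $n$. Thus $J$, $\|A\|$ and $\|B\|$ are at most $n^{1/40}$.

Let $D=\|\hat\Gamma-\Gamma\|_F+\|\hat A-A\|+\|\hat B-B\|$. Lemma SA-2 gives $(\mathbb ED^2)^{1/2}\le3n^{-9/20}$. Hence $\mathbb P(D>\rho_n/2)\le Cn^{-13/20}$, and on that event the error is at most one.

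On the complement, $\hat\varrho\ge c_0/2$ for large $n$. The resolvent identity gives
$$|\hat A'(\hat\Gamma+\rho_nI)^{-1}\hat B-A'(\Gamma+\rho_nI)^{-1}B|\le Cn^{1/20}\rho_n^{-2}D .$$
The right side has expectation at most $Cn^{-3/20}$. Since $|\hat\varrho-\varrho|\le D$, the stated bound follows.

*Consistency.* Given a bounded $g(\chi)$ and $\varepsilon>0$, choose a finite sum $\sum_jc_jf_j$ within $\varepsilon$ of $g$. For large $n$,
$$\mathfrak r_n(g)^2\le\varepsilon^2+n^{-1/8}\sum_jc_j^2\lambda_n^{-|\tau_j|}.\tag{SA.1}$$
The last term vanishes if $\lambda_n=n^{-o(1)}$. ∎

### Proof of Theorem 4.2

By Lemma SA-1, $\mathbb E[Th\mid t,y,\chi]$ is a function of $\chi$ for every $h\in L^2(\varpi)$. Taking $L^2$ limits, the same holds for $\bar\ell=\mathbb E[\ell\mid t,y,\chi]$ whenever $\ell\in\mathcal S$.

Suppose $e=G(\ell)$. Then $\mathbb E[G(\ell)(\ell-\bar\ell)]=\mathbb E[t(\ell-\bar\ell)]=0$. Let $\ell'$ be a conditionally independent copy of $\ell$ given $\chi$. We obtain
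$$\mathbb E[(G(\ell)-G(\ell'))(\ell-\ell')]=2\,\mathbb E[G(\ell)(\ell-\bar\ell)]=0 .$$
The integrand has a constant sign, so $G(\ell)=G(\ell')$ almost surely. Thus $e$ is a function of $\chi$. Since $\mathbb P(t=1\mid\alpha,y(0))=e$, we get $t\perp y(0)\mid\chi$, and so $\theta^\chi=\theta$.

Suppose instead that $\mu=G(\ell)$. From $\mathbb E[(1-t)y(\ell-\bar\ell)]=0$ we get $\mathbb E[G(\ell)(\ell-\bar\ell)\mid t=0]=0$. Also $\bar\ell=\mathbb E[\ell\mid t=0,\chi]$. The same argument under the control law shows that $\mu$ is a function of $\chi$. By overlap this holds under the full law. Hence $\bar\mu=\mu$ and $\theta^\chi=\theta$. ∎

### Proof of Theorem 4.3

Write $k=k(P,Q)$.

*Sufficiency.* Take a tree with $k$ edges on which the models differ. By Lemma SA-2, the means of its count differ by $c\lambda_n^{k/2}$, and both variances are $O(1/n)$. Chebyshev's inequality gives a consistent test if $n\lambda_n^k\to\infty$.

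*Necessity.* Suppose the condition fails. Either $k=\infty$, or we may pass to a subsequence on which $n\lambda_n^k$ is bounded. In both cases $k\ge1$.

*Step 1: Reduction to signs.* Designs (b) and (c) have the form in Lemma SA-3, with $W=(t_i,y_i)_{i\le n}$, $\kappa(x)=\epsilon_nx$ and $\delta=\epsilon_n^2$.

For design (a), let $P^\circ$ be the version of $P$ with $x_{il}=\epsilon_ns_{il}+u_{il}$. Condition on the units and types. For one entry, the likelihood ratio of $P^\circ$ to $P$ has second moment
$$\mathbb E\exp\{\epsilon_n^2(s-\eta)(s'-\eta)\}\le1+\epsilon_n^4 ,$$
where $s,s'$ are independent signs with mean $\eta$. Here we used $\exp(z)\le1+z+z^2$ for $|z|\le1$.

Multiplying over entries gives at most $\exp(\lambda_n^2)\le3$. By Cauchy–Schwarz, $P^\circ(E)\le\sqrt{3P(E)}$ for every event $E$, and likewise for $Q$. So a consistent test between $P$ and $Q$ is also consistent between $P^\circ$ and $Q^\circ$. These have the form in Lemma SA-3, with
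$$\nu=\tfrac12\mathsf N(\epsilon_n,1)+\tfrac12\mathsf N(-\epsilon_n,1),\qquad \kappa(x)=\tanh(\epsilon_nx).$$
In all three designs, therefore, $\delta\le\epsilon_n^2(1+\epsilon_n^2)$ and $\limsup np\,\delta^2<1$.

*Step 2: Small forests do not separate the models.* The set $\mathcal G$ is now a random bipartite graph on the units and proxies. Let $\mathcal E$ be the event that it has no cycle and, if $k<\infty$, no subtree with $k$ edges.

Fix $\mathcal G\in\mathcal E$ and an edge set $\mathcal F\subset\mathcal G$. The moment
$$\mathbb E\Big[\prod_it_i^{a_i}y_i^{b_i}\prod_{(i,l)\in\mathcal F}s_{il}\Big]$$
factors over the components of $\mathcal F$, including isolated vertices. Each factor is the density of a tree with fewer than $k$ edges, so it is the same under $P$ and $Q$. These moments determine the law of the bounded vector $(W,s_{\mathcal G})$. By Lemma SA-3, the affinity between the two data laws from Step 1 is at least $\mathbb P(\mathcal E)$.

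*Step 3: The event $\mathcal E$ is not rare.* There are at most $(np)^j/(2j)$ possible cycles of length $2j$, and at most $Cn^{k+1}$ possible trees with $k$ edges. The absence of each is a decreasing event. Decreasing events of independent edges are positively correlated (Harris, 1960). Using $1-z\ge\exp(-2z)$ for $z\le1/2$,
$$\mathbb P(\mathcal E)\ge\exp\Big\{-\sum_{j\ge2}\frac{(np\,\delta^2)^j}{j}-Cn^{k+1}\delta^k\Big\}\ge(1-np\,\delta^2)\exp(-Cn\lambda_n^k).$$
The terms involving $k$ are omitted if $k=\infty$. In either case the bound stays away from zero. The error probabilities of any test sum to at least half the squared affinity, so no test is consistent. ∎

### Proof of Corollary 4.3.1

By Lemma SA-1, replacing $\eta$ by $\bar\eta$ changes neither $T$ on functions of $\xi$ nor $T^*$ on functions of $(t,y,\chi)$. By induction on trees, $\bar P$ has the same features as $P$. Its color is therefore $\chi$ itself. This gives $k(P,\bar P)=\infty$ and $\theta(\bar P)=\theta^\chi(\bar P)=\theta^\chi(P)$.

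If $\theta(P)\ne\theta^\chi(P)$, an estimator consistent under both models would distinguish them. When $\limsup\lambda_n<1$, Theorem 4.3 rules this out.

For the Gaussian alternative in (a), reveal all colors. Thus $W$ now contains every $(t_i,y_i,\chi_i)$ and $\xi_l$, and has the same law under both models. Subtract $\epsilon_n\bar\eta(\chi_i,\xi_l)$ from $x_{il}$. If $\eta=\bar\eta$ almost surely, the two data laws coincide.

Otherwise we are comparing the kernels $\Delta=(\eta-\bar\eta)/\|\eta-\bar\eta\|_\infty$ and $0$, at strength $\lambda_n\|\eta-\bar\eta\|_\infty^2$. Steps 1 and 3 above apply with $k=\infty$. For Step 2, any nonempty forest $\mathcal F$ has a leaf. Integrating out the leaf's latent variable, Lemma SA-1 gives $\mathbb E[\prod_{\mathcal F}s_{il}\mid W]=0$. So the signs on a forest are fair and independent of each other and of $W$, under both kernels. This proves (a).

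Part (b) follows from (a) and Theorem 4.1. ∎

### Proof of Theorem 4.4

*Upper bound.* On $\mathcal M$ we have $\theta^\chi=\theta$, $\bar\mu=\mu$ and $\bar\omega=e/(1-e)$. By Jackson's theorem, a function on the cube with bounded Hölder norm of order $s$ is within $C(1+j)^{-s}$ of a polynomial of degree $j$. That polynomial is bounded on the cube, so its absolute coefficients sum to at most $C^{j+1}$. Each of its nonconstant monomials in $\Phi$ is a feature of size at most $jk_0$.

Take $j=\lfloor c\,m_n\rfloor$ with $c$ small. Then $jk_0\le k$, and the penalty in (SA.1) is at most $Cn^{-1/16}$. Since $m_n\le\log n$ for large $n$,
$$\mathfrak r_n(\bar\mu)\le C(1+m_n)^{-s_\mu},\qquad \mathfrak r_n(\bar\omega)\le C(1+m_n)^{-s_e}.$$
Theorem 4.1 gives the upper bound.

*Lower bound.* We match moments, as is standard for Gaussian mixtures (Wu and Yang, 2020). Let $j=\lceil8m_n\rceil$, and let $j\alpha$ be Binomial$(j,1/2)$. Take $\eta(a,w)=a$, so that $\alpha=T1$ is a coordinate of $\Phi$. With $\psi(a)=\cos(\pi ja)$, the variable $\psi(\alpha)$ is a fair sign. Put
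$$1-e=\tfrac12+a_0\psi,\qquad \mu_\pm=\tfrac12\pm\frac{b_0\psi}{1-e},\qquad a_0=cj^{-s_e},\quad b_0=cj^{-s_\mu}.$$
Let $y(1)=0$, and let $y(0)$ be Bernoulli with mean $\mu_\pm$. For small $c$, both models belong to $\mathcal M$. Both have $\varrho=1/2$, and
$$|\theta_+-\theta_-|=4b_0\Big|\mathbb E\frac{\psi}{1-e}\Big|=\frac{4a_0b_0}{1/4-a_0^2}\ge16\,a_0b_0 .$$

The rows are i.i.d. A sufficient statistic for one row is $(t,y,\vartheta\alpha+Z)$, where $\vartheta^2=p\epsilon_n^2\le C\lambda_n$ and $Z$ is standard normal with density $\varphi$. Given $\alpha$, each of the two control cells differs in probability by $\pm2b_0\psi(\alpha)$ between the models.

The function $\mathbb E[\psi(\alpha)\varphi(\cdot-\vartheta\alpha)]$ is $2^{-j}$ times a $j$th difference of $\varphi$ with step $\vartheta/j$. Hence the total variation distance for one row is at most
$$(\vartheta/2j)^j\|\varphi^{(j)}\|_1\le(\vartheta/2j)^j\sqrt{j!}\le(\vartheta^2/j)^{j/2}.$$

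Let $\Lambda=\log(\lambda_n^{-1}\log n)$, which tends to infinity. For large $n$,
$$j/\vartheta^2\ge c\exp(\Lambda)/\Lambda\ge\exp(\Lambda/2).$$
The distance for one row is therefore at most $\exp(-j\Lambda/4)\le n^{-2}$. For the whole sample it is at most $1/n$. Le Cam's two-point bound gives risk at least $ca_0b_0\asymp(1+m_n)^{-(s_\mu+s_e)}$. ∎

### Proof of Theorem 4.5

By Lemma SA-2, $\hat\Gamma-\Gamma=O_{\mathbb P}(n^{-1/2})$. Each principal block of $\Gamma$ is either singular for all $n$ or converges to a nonsingular matrix. So, with probability tending to one, the selection rule returns a fixed basis for the span of the features.

Let $\Pi$ be the orthogonal projection on that span, in the inner product used above. For this basis,
$$A'\Gamma^{-1}B=\langle\bar\omega,\Pi\bar\mu\rangle=\langle\bar\omega,\bar\mu\rangle=\varrho\theta^\chi,$$
because one of $\bar\omega$ and $\bar\mu$ lies in the span.

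A Taylor expansion now gives the representation in (a). The variable $Z_n$ is $\sqrt n$ times a linear combination of finitely many centered counts, with bounded coefficients. By Lemma SA-2, its $r$th cumulant is $O(n^{1-r/2})$. So its variance is bounded and all higher cumulants vanish. The method of moments gives normality.

For (b), the diagonal subarrays share no units or proxies, so they are i.i.d. Each satisfies the assumptions with signal strength tending to $\lambda/M$. Part (a) and the continuous mapping theorem give a Student-$t$ limit with $M-1$ degrees of freedom. ∎

### Proof of Theorem 5.1

The proof of Theorem 4.2 gives $t\perp y(0)\mid\chi$. Hence $\theta(v)=\mathbb E[\bar\mu_v\mid t=1]$, where $\bar\mu_v=\mathbb P(y\le v\mid t=0,\chi)$. The proof of Theorem 4.1 applies with $\bar\mu_v$ in place of $\bar\mu$, with constants that do not depend on $v$. Finally, taking $b=0$ in the definition of $\mathfrak r_n$ shows that $\mathfrak r_n(\bar\mu_v)\le1$. ∎
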